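# Classical Second-Order Conditions, Multipliers and Paving for Mathematical Programs with Switching Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a mathematical program with switching constraints (MPSC) is read as an ordinary nonlinear program, the multipliers of its $q$ biactive products are free. We ask how much of the classical second-order condition can be recovered by choosing them well. Under MPSC-LICQ, $q+1$ multipliers always cover the classical critical cone, and $q$ may not. A single multiplier still achieves a bound independent of $q$. Under the tailored second-order sufficient condition, the biactive pairs split into at most $r$ groups, with $r$ an absolute constant, so that one Lagrangian Hessian is positive definite on the critical subspace of each group. No constraint qualification or conditioning assumption is needed. Consequently some multiplier leaves at most $(1-1/r)q$ negative eigenvalues, while $\lfloor q/2\rfloor$ can be unavoidable. The main tool is a new paving theorem of Kadison–Singer type for positive definite matrix completion.

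**Keywords** Switching constraints · Second-order conditions · Lagrange multipliers · Positive definite completion · Paving

**Mathematics Subject Classification** 90C30 · 90C33 · 90C46 · 15A83

## 1 Introduction

A switching constraint $G_k(x)H_k(x)=0$ requires one of two functions to vanish. Such constraints occur in optimal control and in either-or models. At a biactive pair, where both functions vanish, the gradient of the product is zero and the usual constraint qualifications fail. Tailored stationarity notions and qualifications have therefore been developed [2–4]. At first order the plain nonlinear programming formulation remains useful, since its Karush–Kuhn–Tucker (KKT) points are exactly the strongly stationary points.

At second order the two viewpoints separate. Mehlitz [5] obtained tailored second-order conditions under MPSC-LICQ, and Chen, Liu, Lv and Zhao [1] obtained the necessary condition under weaker qualifications. These conditions concern a union of $2^q$ cones, where $q$ is the number of biactive pairs. The classical condition concerns a larger convex cone. Example 5.2 of [1] gives a multiplier that satisfies the tailored condition and violates the classical one. However, the multiplier of a biactive product is arbitrary, and in that example any value of at least $2$ removes the violation. This suggests the question studied here:

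*How much of the classical second-order condition can be restored by choosing the free multipliers?*

For complementarity constraints the linearized products are nonnegative on the critical cone, so large multipliers help in all directions at once; compare [8]. Switching products take both signs. For general degenerate programs, the multiplier may have to depend on the direction [6, 7]. Arutyunov's theory [7] provides a Fritz John multiplier whose reduced Hessian has no more negative eigenvalues than the corank of the constraint Jacobian. Under MPSC-LICQ this bound equals $q$.

Our question leads to a matrix completion problem in which the unspecified entries form a perfect matching. Positive definite completions and completion inertias are understood for chordal patterns [9, 10], and positive definite completions for cycles [11]. Blekherman and Shu [12] gave quantitative results that are strong when induced cycles are long. In our pattern any two pairs induce a four-cycle, so the chordal theory completes only one pair at a time. To our knowledge, the question has not been treated in either literature.

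The main contributions are the following.

- Under MPSC-LICQ, exactly $q+1$ multipliers are needed in the worst case to cover the classical critical cone (Theorems 3.1 and 3.2).
- A partial positive definite matrix with an unspecified perfect matching splits into an absolutely bounded number of completable principal submatrices, with no pair separated (Theorem 4.1). This is the main result. It gives new single-multiplier conditions for (MPSC) (Theorem 5.1 and Corollary 5.1).
- The bound $q$ on the number of negative eigenvalues can be lowered by a fixed proportion, but not below $\lfloor q/2\rfloor$ (Theorem 5.2 and Example 5.1).

Section 2 fixes notation and states the results we quote. Section 3 counts multipliers. Section 4 proves the paving theorem, and Section 5 applies it to (MPSC). Section 6 gives a consequence for augmented Lagrangians, and Section 7 concludes.

## 2 Preliminaries

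Norms are Euclidean or spectral. For a symmetric matrix $A$ we write $A[z]:=z^\top Az$. Consider

$$
\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad G_k(x)H_k(x)=0\ \ (k=1,\dots,l),\tag{MPSC}
$$

with twice continuously differentiable data on $\mathbb R^n$.

Fix a feasible point $\bar x$, at which all derivatives are evaluated. Let $\mathcal I_g$ index the active inequalities. Let $\mathcal I_G$, $\mathcal I_H$ and $\mathcal I_{GH}$ index the pairs in which only $G_k$, only $H_k$, or both vanish. We assume $\mathcal I_{GH}=\{1,\dots,q\}$ with $q\ge1$.

The coordinates of $\mathbb R^{2q}$ are indexed by $1,\dots,q,1',\dots,q'$, with $(k')'=k$, and $e_i$ are the unit vectors. Put

$$
V_q:=\{z\in\mathbb R^{2q}: z_kz_{k'}=0,\ k=1,\dots,q\}.
$$

For $\tau\in\mathbb R^q$, let $E(\tau)$ be the symmetric matrix with $E(\tau)[z]=2\sum_k\tau_kz_kz_{k'}$. For $K\subseteq\{1,\dots,q\}$, put $K':=\{k':k\in K\}$, and let $A_K$ be the principal submatrix of $A$ on $K\cup K'$. Define $\Psi:\mathbb R^n\to\mathbb R^{2q}$ by $(\Psi d)_k:=\nabla G_k^\top d$ and $(\Psi d)_{k'}:=\nabla H_k^\top d$.

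The tailored Lagrangian is $\ell:=f+\lambda^\top g+\rho^\top h+\mu^\top G+\nu^\top H$. An *S-multiplier* $(\lambda,\rho,\mu,\nu)$ satisfies

$$
\nabla_x\ell=0,\quad \lambda\ge0,\quad \lambda^\top g(\bar x)=0,\quad \mu_k=0\ (k\notin\mathcal I_G),\quad \nu_k=0\ (k\notin\mathcal I_H).
$$

If one exists, $\bar x$ is *S-stationary*.

The classical critical cone and critical subspace are

$$
\begin{aligned}
\mathcal C&:=\{d\in Y:\ \nabla f^\top d\le0,\ \nabla g_i^\top d\le0\ (i\in\mathcal I_g)\},\\
Z&:=\{d\in Y:\ \nabla g_i^\top d=0\ (i\in\mathcal I_g)\},
\end{aligned}
$$

where $Y$ is the subspace orthogonal to all $\nabla h_j$, to $\nabla G_k$ for $k\in\mathcal I_G$, and to $\nabla H_k$ for $k\in\mathcal I_H$. The tailored critical cone is $\mathcal C^{MPSC}:=\{d\in\mathcal C:\Psi d\in V_q\}$. At an S-stationary point $\nabla f$ is orthogonal to $Z$, so $Z\subseteq\mathcal C$ and $\mathcal C+Z=\mathcal C$.

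Now treat the products as ordinary equality constraints. The KKT multipliers are obtained from the S-multipliers by giving the $k$th product the weight

- $\mu_k/H_k(\bar x)$ if $k\in\mathcal I_G$,
- $\nu_k/G_k(\bar x)$ if $k\in\mathcal I_H$,
- an arbitrary number $\tau_k$ if $k\in\mathcal I_{GH}$.

For a fixed S-multiplier, let $\mathcal H(\tau)$ be the Hessian of the resulting classical Lagrangian. The product rule gives

$$
\mathcal H(\tau)[d]=\nabla^2_{xx}\ell\,[d]+E(\tau)[\Psi d]\qquad(d\in Y).\tag{1}
$$

**Definition 2.1.**

(i) *MPSC-LICQ* holds if the gradients of all those $g_i,h_j,G_k,H_k$ that vanish at $\bar x$ are linearly independent.

(ii) An S-multiplier satisfies *MPSC-SOSC* if $\nabla^2_{xx}\ell\,[d]>0$ for all $d\in\mathcal C^{MPSC}\setminus\{0\}$.

(iii) A set of KKT multipliers *covers* $\mathcal C$ if, for each $d\in\mathcal C$, the Lagrangian Hessian of some member is nonnegative at $d$.

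**Lemma 2.1** ([2, 5], [1, Theorem 5.1]). *Let $\bar x$ be a local minimizer. Under MPSC-LICQ there is a unique S-multiplier, and $\nabla^2_{xx}\ell\,[d]\ge0$ on $\mathcal C^{MPSC}$. The same inequality holds for every S-multiplier under the qualification MPSC-SSOCQ of [1, Definition 3.1].*

The next lemma is the standard Finsler–Debreu fact. It follows from compactness of the unit sphere.

**Lemma 2.2.** *Let $\mathcal K$ be a closed cone in a finite-dimensional space, and let $A,B$ be quadratic forms with $B\ge0$ on $\mathcal K$. If $A>0$ at all nonzero points of $\mathcal K$ where $B=0$, then $A+\kappa B>0$ on $\mathcal K\setminus\{0\}$ for all large $\kappa$.*

We also use two results from the solution of the Kadison–Singer problem.

**Lemma 2.3** (Kyng, Luh and Song [14]). *For any finitely many vectors $v_k$ there are signs $s_k=\pm1$ with*

$$
\Big\|\sum_k s_kv_kv_k^\top\Big\|\le4\,\Big\|\sum_k\|v_k\|^2v_kv_k^\top\Big\|^{1/2}.
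$$

**Lemma 2.4** (Marcus, Spielman and Srivastava [13]). *For every $\gamma>0$ there is an integer $r(\gamma)$ with the following property. The index set of any square matrix $B$ with zero diagonal can be partitioned into at most $r(\gamma)$ sets whose principal submatrices have norm at most $\gamma\|B\|$.*

In [13] this is stated for Hermitian matrices. The general case follows by paving the Hermitian and skew-Hermitian parts and taking a common refinement.

## 3 The number of multipliers of (MPSC)

We first show that finitely many multipliers suffice. The estimate in the proof is a version, for variables of either sign, of the copositive completion theorem of Hogben, Johnson and Reams [15].

**Theorem 3.1.** *Let $\bar x$ be a local minimizer at which MPSC-LICQ holds. Then some set of at most $q+1$ KKT multipliers covers $\mathcal C$.*

*Proof.* By MPSC-LICQ there are $d_i\in Z$ with $\Psi d_i=e_i$. Put $c:=\frac12\max_{k,\pm}|\nabla^2_{xx}\ell\,[d_k\pm d_{k'}]|$.

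Let $d\in\mathcal C$ and $z:=\Psi d$. For each $k$ with $z_kz_{k'}\neq0$, put $w_k:=\operatorname{sgn}(z_k)d_k-\operatorname{sgn}(z_{k'})d_{k'}$. Take independent random variables $\zeta_k$, equal to $|z_{k'}|$ with probability $|z_k|/(|z_k|+|z_{k'}|)$ and to $-|z_k|$ otherwise. Then $\mathbb E\zeta_k=0$ and $\mathbb E\zeta_k^2=|z_kz_{k'}|$. Moreover, $d+\sum_k\zeta_kw_k$ always lies in $\mathcal C^{MPSC}$. By Lemma 2.1 and (1),

$$
0\le\mathbb E\,\nabla^2_{xx}\ell\Big[d+\sum_k\zeta_kw_k\Big]\le\nabla^2_{xx}\ell\,[d]+2c\sum_k|z_kz_{k'}|=\max_{\tau\in[-c,c]^q}\mathcal H(\tau)[d].
$$

Since $\mathcal H(\tau)[d]$ is affine in $\tau$, the $q+1$ vertices of any simplex containing $[-c,c]^q$ cover $\mathcal C$. ∎

For lower bounds we use problems of the form

$$
\min\ \tfrac12(Q+\varepsilon I)[z]\quad\text{s.t.}\quad z_kz_{k'}=0\ \ (k=1,\dots,q),\tag{2}
$$

where $Q\ge0$ on $V_q$ and $\varepsilon>0$. The origin is the unique global minimizer, and MPSC-LICQ and MPSC-SOSC hold there. Also $\mathcal C=Z=\mathbb R^{2q}$ and $\mathcal H(\tau)=Q+\varepsilon I+E(\tau)$.

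**Theorem 3.2.** *For every $q\ge2$ there is a problem (2) for which no $q$ KKT multipliers cover $\mathcal C$.*

*Proof.* Call $\xi\in\mathbb R^q$ *tight* for $Q$ if $(Q+E(\xi))z=0$ for some $z$ having, in each pair, one entry $0$ and one entry $\pm1$. We first construct $Q\ge0$ on $V_q$ whose tight vectors affinely span $\mathbb R^q$.

Write $u_k=z_k$ and $v_k=z_{k'}$. For $q=2$ take the classical four-cycle obstruction to completion [9, 11],

$$
Q^{(2)}[z]:=u_1^2+v_1^2+u_2^2+v_2^2+2(u_1u_2+u_1v_2+v_1u_2-v_1v_2).
$$

Put $\alpha:=u_1+v_1$ and $\beta:=u_2+v_2$. At each point of $V_2$ this form equals $(\alpha+\beta)^2$ or $(\alpha-\beta)^2$. For $q=3$ take

$$
Q^{(3)}[z]:=Q^{(2)}[z]+(u_3-\alpha)^2+v_3^2-v_3\beta .
$$

On $V_3$ this is clearly nonnegative if $v_3=0$. If $u_3=0$, it is at least $(\alpha\pm\beta)^2+\alpha^2-\beta^2/4\ge0$.

Direct differentiation gives the following tight vectors for $Q^{(3)}$.

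| $(u_1,v_1,u_2,v_2,u_3,v_3)$ | $\xi$ |
|---|---|
| $(1,0,-1,0,1,0)$ | $(1,1,-\frac12)$ |
| $(1,0,0,-1,1,0)$ | $(-1,1,-\frac12)$ |
| $(0,1,-1,0,1,0)$ | $(1,-1,-\frac12)$ |
| $(0,1,0,1,1,0)$ | $(-1,-1,\frac12)$ |

They affinely span $\mathbb R^3$. Deleting the third pair gives tight vectors for $Q^{(2)}$ that affinely span $\mathbb R^2$. Tight vectors concatenate under direct sums. Hence, for every $q\ge2$, a direct sum $Q$ of these two forms has a finite set $\Xi$ of tight vectors that affinely spans $\mathbb R^q$.

The convex hull of $\Xi$ has positive width. So there is $\gamma>0$ such that every affine hyperplane is at distance at least $\gamma$ from some point of $\Xi$. Put $b:=\max_{\xi\in\Xi}\|Q+E(\xi)\|$ and $t:=\gamma/b$. Choose $\varepsilon>0$ with $\varepsilon(q+t^2)<\gamma t$.

Any $\tau^1,\dots,\tau^q$ lie on a hyperplane $\{\tau:y^\top\tau=c\}$ with $\|y\|=1$. After possibly changing the sign of $(y,c)$, some $\xi\in\Xi$ satisfies $y^\top\xi-c\ge\gamma$. Let $z$ be its associated vector. If $i$ is the index in pair $k$ with $z_i\ne0$, set $w_i:=0$ and $w_{i'}:=y_kz_i$. Then $\|w\|=1$, and the product of the $k$th pair of $z+tw$ is $ty_k$. For every $j$,

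$$
\begin{aligned}
\mathcal H(\tau^j)[z+tw]&=t^2(Q+E(\xi))[w]+2t\,y^\top(\tau^j-\xi)+\varepsilon(q+t^2)\\
&\le bt^2-2\gamma t+\varepsilon(q+t^2)<0 .
\end{aligned}
$$

So these multipliers do not cover $\mathcal C$. ∎

**Remark 3.1.** (i) Theorem 3.1 is also sharp for $q=1$. Minimize $\frac12Q^{(2)}[z]+u_2v_2$ subject to $u_1v_1=0$ and $u_2,v_2\ge0$. On the two branches, twice the objective equals $(u_1+u_2+v_2)^2$ and $(v_1+u_2-v_2)^2+4u_2v_2$, so the origin is a minimizer. For a single covering multiplier, the critical directions $(-1,t,1,0)$, $t\in\mathbb R$, force $\tau=1$. The directions $(-1,t,0,1)$ force $\tau=-1$.

(ii) A constant rank condition cannot replace MPSC-LICQ. Take $f=x_1x_2$ and $G_1=H_1=x_1$. Then $\mathcal H(\tau)[d]=2d_1d_2+2\tau d_1^2$, and any finite set of multipliers fails at $d=(-t,1)$ for small $t>0$.

## 4 Paving of partial positive definite matrices

This section proves the matrix theorem behind our single-multiplier results.

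**Theorem 4.1.** *There is an absolute constant $r\in\mathbb N$ with the following property. Let $q\ge1$, and let $Q$ be symmetric with $Q[z]>0$ on $V_q\setminus\{0\}$. Then there are $\tau\in\mathbb R^q$ and a partition of $\{1,\dots,q\}$ into at most $r$ sets $K$ such that each $(Q+E(\tau))_K$ is positive definite.*

A direct use of Lemma 2.4 gives a number of groups that depends on the ratio of $\|Q\|$ to the smallest diagonal entry. Diagonal scaling does not bound this ratio. We therefore construct a bounded matrix that lies below a rescaled completion of $Q$ and has a uniformly positive diagonal.

The first lemma chooses the scaling and the completion together. Balancing through a determinant potential is in the spirit of Forster's transform [16].

**Lemma 4.1.** *Let $Q$ be as in Theorem 4.1 and let $0<\eta<\frac12$. There are a positive diagonal matrix $T$ and $\tau\in\mathbb R^q$ such that $A:=T(Q+E(\tau))T$ satisfies*

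$$
\big(A^2(I+A^2)^{-1}\big)_{ii}=\eta,\qquad\big(A(I+A^2)^{-1}\big)_{ii'}=0\qquad\text{for all }i.\tag{3}
$$

*Proof.* Write $T=\operatorname{diag}(e^{\theta_i})$ and consider

$$
\Phi(\theta,\tau):=\log\det(I+A^2)-4\eta\sum_i\theta_i .
$$

By the Cauchy–Binet formula, $\det(I+A^2)$ is the sum of the squares of all minors of $A$, including the empty minor $1$.

Let $S$ contain at most one index of each pair. The principal minor of $A$ on $S$ is $\exp(2\sum_{i\in S}\theta_i)$ times that of $Q$, which is positive. Form $S$ by taking from each pair an index with the larger $\theta_i$, provided this value is positive. With a constant $c_0$ depending only on $Q$, we obtain

$$
\log\det(I+A^2)\ge c_0+4\sum_k\max\{\theta_k,\theta_{k'},0\}\ge c_0+2\sum_i\max\{\theta_i,0\}.
$$

Hence $\Phi\ge c_0+\min\{2-4\eta,4\eta\}\sum_i|\theta_i|$, so $\theta$ is bounded on each sublevel set of $\Phi$. Since $\det(I+A^2)\ge A_{kk'}^2$, so is $\tau$. Thus $\Phi$ attains its minimum.

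Put $N:=A(I+A^2)^{-1}$. The derivative of $\log\det(I+A^2)$ in a symmetric direction $\dot A$ is $2\operatorname{tr}(N\dot A)$. Therefore

$$
\frac{\partial\Phi}{\partial\theta_i}=4(NA)_{ii}-4\eta,\qquad\frac{\partial\Phi}{\partial\tau_k}=4e^{\theta_k+\theta_{k'}}N_{kk'} .
$$

At a minimizer both derivatives vanish, which is (3). ∎

The second lemma turns an upper bound on a well-spread subspace into a lower bound everywhere. Its proof writes a vector as the mean of four points of $V_q$ that differ from it only within that subspace.

**Lemma 4.2.** *Let $A$ be symmetric with $A\ge0$ on $V_q$. Let $\Pi$ be an orthogonal projection with $\Pi_{ii}\le\delta:=10^{-4}$ for all $i$. Suppose $\varepsilon\ge0$ and $A[z]\le\varepsilon\|z\|^2$ on $\ker\Pi$. Then*

(i) *$A[z]\ge-18\varepsilon\|z\|^2$ for all $z$;*

(ii) *$A[z]\ge-18\varepsilon(\|z\|^2-z_i^2)$ for all $i$ and all $z$ with $z_{i'}=0$.*

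*Proof.* In case (i), let $J:=\{1,\dots,q\}$ and $z^0:=0$. In case (ii), let $J$ consist of all pairs except that of $i$, and let $z^0:=z_ie_i$.

*Step 1: four well-conditioned coordinate sets.* Let $U$ be the range of $\Pi$, and put

$$
w_j:=\Pi e_j,\qquad B:=\sum_{k\in J}w_kw_k^\top,\qquad B':=\sum_{k\in J}w_{k'}w_{k'}^\top .
$$

Since $\|w_j\|^2\le\delta$, we have $(1-2\delta)I\preceq B+B'\preceq I$ on $U$. The vectors $v_k:=(w_k,w_{k'})\in U\times U$ satisfy $\|v_k\|^2\le2\delta$ and $\sum_{k\in J}v_kv_k^\top\preceq2I$.

By Lemma 2.3, any subset of $J$ has a signed sum of the matrices $v_kv_k^\top$ of norm at most $8\sqrt\delta$. So it splits into two parts whose sums are each within $4\sqrt\delta$ of half the total. Splitting twice, we get a partition $J=J_1\cup J_2\cup J_3\cup J_4$ with

$$
\Big\|\sum_{k\in J_m}v_kv_k^\top-\frac14\sum_{k\in J}v_kv_k^\top\Big\|\le6\sqrt\delta\qquad(m=1,\dots,4).\tag{4}
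$$

Define

$$
S_+:=J_1\cup J_2',\qquad S_-:=J_1'\cup J_2,\qquad R_+:=J_3\cup J_4',\qquad R_-:=J_3'\cup J_4 .
$$

Let $S$ be any of these four sets. The two diagonal blocks of (4) give, on $U$,

$$
\sum_{j\in S}w_jw_j^\top\succeq\tfrac14(B+B')-12\sqrt\delta\,I\succeq\tfrac18I .
$$

Hence there is a linear map $\Gamma_S$ from $U$ to the vectors supported on $S$, with $\Pi\Gamma_S=I$ on $U$ and $\|\Gamma_S\|\le\sqrt8$. If $U=\{0\}$, take $\Gamma_S=0$.

*Step 2: averaging.* Write $z=z^0+a_++a_-+b_++b_-$, with $a_\pm$ supported on $S_\pm$ and $b_\pm$ on $R_\pm$. Put $a:=a_+-a_-$ and $b:=b_+-b_-$. For signs $s,t$ define

$$
\Delta_{st}:=s\,(a-\Gamma_{R_t}\Pi a)+t\,(b-\Gamma_{S_s}\Pi b).
$$

Then $\Pi\Delta_{st}=0$ and $\sum_{s,t}\Delta_{st}=0$. Moreover,

$$
z+\Delta_{st}=z^0+2a_s+2b_t-s\,\Gamma_{R_t}\Pi a-t\,\Gamma_{S_s}\Pi b .
$$

This vector is supported on $\operatorname{supp}z^0\cup S_s\cup R_t$, which contains at most one index of each pair. Thus $z+\Delta_{st}\in V_q$.

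The vectors $a$ and $\Gamma_{R_t}\Pi a$ have disjoint supports, so their difference has norm at most $3\|a\|$. The same holds for $b$. Hence $\|\Delta_{st}\|^2\le18(\|a\|^2+\|b\|^2)=18\|z-z^0\|^2$, and

$$
0\le\frac14\sum_{s,t}A[z+\Delta_{st}]=A[z]+\frac14\sum_{s,t}A[\Delta_{st}]\le A[z]+18\varepsilon\|z-z^0\|^2 .
$$

This gives both assertions. ∎

The third lemma produces the bounded matrix.

**Lemma 4.3.** *Let $A$ be symmetric with $A\ge0$ on $V_q$, and let (3) hold with $\eta:=10^{-8}$. Then $I+A$ is positive definite, and $M:=A(I+A)^{-1}$ satisfies*

$$
M\preceq A,\qquad\|M\|\le1,\qquad M_{ii}\ge\eta/5\quad\text{for all }i .
$$

*Proof.* Put $P:=A^2(I+A^2)^{-1}$ and $N:=A(I+A^2)^{-1}$. Let $\Pi$ be the spectral projection of $A$ for the eigenvalues above $1/36$. Then $\Pi\preceq1297P$, so $\Pi_{ii}\le1297\eta<10^{-4}$. Lemma 4.2 with $\varepsilon=1/36$ gives

$$
A\succeq-\tfrac12I,\qquad A[z]\ge-\tfrac12(\|z\|^2-z_i^2)\quad\text{if }z_{i'}=0 .\tag{5}
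$$

Thus $X:=(I+A)^{-1}=I-M$ exists, with $\|X\|\le2$ and $\|M\|\le1$. Also $A-M=A^2X\succeq0$.

For $t\ge-\frac12$ we have

$$
\frac12\cdot\frac{t^2}{1+t^2}\le\frac{t^2}{(1+t)^2}\le5\cdot\frac{t^2}{1+t^2},\qquad
\frac t{1+t}-\frac t{1+t^2}=\frac{t^2}{1+t^2}\,\varphi(t),
$$

where $\varphi(t):=(t-1)/(t+1)$ satisfies $|\varphi(t)|\le3$. In particular $M-N=P^{1/2}\varphi(A)P^{1/2}$. With (3), it follows that

$$
\eta/2\le\|Me_i\|^2\le5\eta,\qquad|M_{ii'}|\le3\eta .\tag{6}
$$

Fix $i$, and set

$$
s:=\frac{M_{ii'}}{1-M_{i'i'}},\qquad z:=X(e_i+se_{i'}).
$$

By (6), $|M_{i'i'}|\le\frac12$ and hence $|s|\le6\eta$. By construction,

$$
z_{i'}=0,\qquad z_i=1-M_{ii}-sM_{ii'},\qquad (I+A)[z]=z^\top(e_i+se_{i'})=z_i .
$$

Put $\omega:=\|z\|^2-z_i^2$. Then (5) gives $z_i\ge z_i^2+\omega/2$. Therefore $0\le z_i\le1$, and

$$
\|z-e_i\|^2=(1-z_i)^2+\omega\le(1-z_i)(1+z_i)\le2(1-z_i).
$$

On the other hand, $z-e_i=-Me_i+sXe_{i'}$, so

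$$
\|z-e_i\|\ge\sqrt{\eta/2}-12\eta\ge0.7\sqrt\eta .
$$

Combining these estimates,

$$
M_{ii}=(1-z_i)-sM_{ii'}\ge0.245\,\eta-18\eta^2\ge\eta/5 .\qquad∎
$$

*Proof of Theorem 4.1.* Let $\eta=10^{-8}$, and take $A=T(Q+E(\tau^0))T$ from Lemma 4.1. The set $V_q$ is invariant under $T$, and the form $E(\tau^0)$ vanishes on it. So $A\ge0$ on $V_q$, and Lemma 4.3 applies.

Write $M=D+E(\tau^1)+M^0$, where $D$ is the diagonal of $M$ and $\tau^1_k:=M_{kk'}$. Listing the unprimed coordinates first,

$$
M^0=\begin{pmatrix}B_1&B_2\\B_2^\top&B_3\end{pmatrix},
$$

where each $B_j$ is a $q\times q$ matrix with zero diagonal and norm at most $2$.

Apply Lemma 2.4 to $B_1,B_2,B_3$ with $\gamma:=\eta/25$, and take the common refinement of the three partitions. It has at most $r:=r(\gamma)^3$ parts, and $\|M^0_K\|\le4\gamma$ on each part $K$. Hence

$$
(A-E(\tau^1))_K\succeq(D+M^0)_K\succeq\Big(\frac\eta5-\frac{4\eta}{25}\Big)I\succ0 .
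$$

Finally, $A-E(\tau^1)=T(Q+E(\tau))T$ with $\tau_k:=\tau^0_k-\tau^1_k/(T_{kk}T_{k'k'})$. Since $T$ is diagonal and invertible, $(Q+E(\tau))_K\succ0$. ∎

## 5 Second-order conditions of (MPSC) with a single multiplier

We now transfer Theorem 4.1 to (MPSC). The next lemma removes the need for a constraint qualification.

**Lemma 5.1.** *Let an S-multiplier satisfy MPSC-SOSC. Then there are $\sigma>0$ and a symmetric matrix $Q$, positive on $V_q\setminus\{0\}$, such that*

$$
\mathcal H(\tau)[d]\ge\sigma\|d\|^2+(Q+E(\tau))[\Psi d]\qquad(d\in Z,\ \tau\in\mathbb R^q).\tag{7}
$$

*Proof.* By compactness, choose $\sigma>0$ such that $Q_0:=\nabla^2_{xx}\ell-\sigma I$ is positive on $\mathcal C^{MPSC}\setminus\{0\}$. By Lemma 2.2 there is $\kappa>0$ such that $Q_0[d]+\kappa\|z-\Psi d\|^2>0$ for all nonzero $(d,z)\in Z\times V_q$. Taking $z=0$ shows that this expression is strictly convex in $d\in Z$. Therefore

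$$
Q[z]:=\min_{d\in Z}\big\{Q_0[d]+\kappa\|z-\Psi d\|^2\big\}
$$

is a quadratic form, positive on $V_q\setminus\{0\}$. It satisfies $Q[\Psi d]\le Q_0[d]$ on $Z$, so (7) follows from (1). ∎

For $K\subseteq\mathcal I_{GH}$, define the critical subspace of the group $K$ by

$$
Z_K:=\{d\in Z:\ \nabla G_k^\top d=\nabla H_k^\top d=0\ \text{ for }k\in\mathcal I_{GH}\setminus K\}.
$$

No switching condition is imposed on the pairs in $K$.

**Theorem 5.1.** *Let an S-multiplier satisfy MPSC-SOSC, and let $r$ be the constant of Theorem 4.1. There are $\tau\in\mathbb R^q$ and a partition of $\mathcal I_{GH}$ into at most $r$ groups $K$ such that $\mathcal H(\tau)$ is positive definite on every $Z_K$.*

*Proof.* Apply Theorem 4.1 to the matrix $Q$ of Lemma 5.1. For $d\in Z_K$ the vector $\Psi d$ is supported on $K\cup K'$, so (7) gives $\mathcal H(\tau)[d]\ge\sigma\|d\|^2$. ∎

We turn to the whole critical subspace. Let $s(q)$ be the largest integer $s$ with $s(s+1)/2\le q$. It gives the better estimate when $q$ is small.

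**Theorem 5.2.** *Let an S-multiplier satisfy MPSC-SOSC. There is $\tau\in\mathbb R^q$ such that the restriction of $\mathcal H(\tau)$ to $Z$ has at most*

$$
q-\max\{\lceil q/r\rceil,\ s(q)\}
$$

*nonpositive eigenvalues.*

*Proof.* Let $Q$ be as in Lemma 5.1. If $Q+E(\tau)$ is positive definite on a subspace $W$ of dimension $q+m$, then by (7), $\mathcal H(\tau)$ is positive definite on $Z\cap\Psi^{-1}(W)$. This subspace has codimension at most $q-m$ in $Z$. It therefore suffices to construct such $\tau$ and $W$ for each of the two terms in the maximum.

*The term $\lceil q/r\rceil$.* Take $\tau$ and a largest group $K$ from Theorem 4.1. Let $W:=\{z:z_k=z_{k'}\text{ for }k\notin K\}$, which has dimension $q+|K|$. Adding $\kappa$ to every $\tau_k$ with $k\notin K$ adds $2\kappa\sum_{k\notin K}z_k^2$ to the form on $W$. This sum vanishes only on vectors supported on $K\cup K'$. By Lemma 2.2, the form is positive definite on $W$ for large $\kappa$.

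*The term $s(q)$.* Choose disjoint sets of pairs $K_1,\dots,K_{s(q)}$ with $|K_j|=j$, and put $L_j:=K_1\cup\dots\cup K_j$. We construct inductively a vector $\tau$ supported on $L_j$ and a subspace $W_j$ of dimension $q+j$ such that

- $e_1,\dots,e_q\in W_j$;
- $z_{k'}=0$ for all $z\in W_j$ and $k\notin L_j$;
- $Q+E(\tau)$ is positive definite on $W_j$.

For $j=0$ take $\tau=0$ and $W_0=\operatorname{span}\{e_1,\dots,e_q\}$. Given stage $j-1$, put $A:=Q+E(\tau)$ and

$$
W':=\{z\in W_{j-1}:z_k=0\text{ for }k\in K_j\}.
$$

Then $W_{j-1}=W'\oplus\operatorname{span}\{e_k:k\in K_j\}$ and $\dim W'=q-1$. The span of the $e_k$ with $k\notin K_j$ and the $e_{k'}$ with $k\in K_j$ has dimension $q$ and lies in $V_q$. So it contains a vector $w\ne0$ that is $A$-orthogonal to $W'$, and $A[w]=Q[w]>0$.

Add a small multiple of $\sum_{k\in K_j}e_{k'}$ to $w$, and subtract the $A$-orthogonal projection of the result onto $W'$. We obtain a new $w$, still $A$-orthogonal to $W'$, with

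$$
A[w]>0,\qquad w_k=0\ne w_{k'}\ \ (k\in K_j),\qquad w_{k'}=0\ \ (k\notin L_j).
$$

Now set $\tau_k:=-(Aw)_k/w_{k'}$ for $k\in K_j$. This leaves unchanged the form on $W_{j-1}$, its value at $w$, and the orthogonality of $w$ to $W'$. It also makes $w$ orthogonal to each $e_k$ with $k\in K_j$. Hence the new form is positive definite on $W_j:=W_{j-1}\oplus\mathbb Rw$. ∎

These theorems yield necessary conditions at arbitrary local minimizers.

**Corollary 5.1.** *Let $\bar x$ be a local minimizer of (MPSC).*

(i) *Under MPSC-LICQ there are one KKT multiplier and a partition of $\mathcal I_{GH}$ into at most $r$ groups $K$ such that the Lagrangian Hessian is positive semidefinite on every $Z_K$.*

(ii) *Suppose that MPSC-LICQ holds, or that $\bar x$ is S-stationary and MPSC-SSOCQ holds. For every $\varepsilon>0$ there is a KKT multiplier whose Hessian, restricted to $Z$, has at most $(1-1/r)q$ eigenvalues below $-\varepsilon$.*

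*Proof.* By Lemma 2.1, MPSC-SOSC holds after adding $\frac\varepsilon2\|x-\bar x\|^2$ to $f$. This replaces $\mathcal H(\tau)$ by $\mathcal H(\tau)+\varepsilon I$, so Theorem 5.2 gives (ii).

For (i), apply Theorem 5.1 with $\varepsilon=1/m$ to obtain $\tau^m$, and pass to a subsequence with a constant partition. The vectors $d_k\pm d_{k'}$ from the proof of Theorem 3.1 lie in $Z_K$ when $k\in K$. Hence

$$
(\nabla^2_{xx}\ell+I/m)[d_k\pm d_{k'}]\pm2\tau^m_k>0 .
$$

Thus $(\tau^m)$ is bounded, and any cluster point has the required property. ∎

The following example shows that a linear number of negative eigenvalues can be unavoidable.

**Example 5.1.** In (2), let $\varepsilon=1/5$, and let $Q$ be the direct sum of $\lfloor q/2\rfloor$ copies of $Q^{(2)}$, with a zero block if $q$ is odd. In one copy consider

$$
(u_1,v_1,u_2,v_2)=(\sqrt2,0,-1,-1)\quad\text{and}\quad(0,\sqrt2,-1,1).
$$

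Both vectors have squared norm $4$, and $Q^{(2)}$ equals $4-4\sqrt2$ at both. The form $E(\tau)$ takes opposite values at them. So for every $\tau$, this block of $\mathcal H(\tau)$ has an eigenvalue at most $6/5-\sqrt2<-1/5$.

Consequently every KKT multiplier leaves at least $\lfloor q/2\rfloor$ eigenvalues below $-1/5$. In particular, Theorem 5.2 is sharp for $q\in\{1,2,3,4,6\}$, and Theorem 4.1 fails with $r=1$.

## 6 Augmented Lagrangians for (MPSC)

For problem (2), the penalty term of [1] is the distance to the feasible set, so that penalty is locally exact. The smooth augmented Lagrangian of the product formulation,

$$
L_\kappa(z,\tau):=f(z)+\sum_k\tau_kz_kz_{k'}+\frac\kappa2\sum_k(z_kz_{k'})^2,
$$

behaves differently, however its multipliers are chosen.

**Corollary 6.1.** *In Example 5.1, let $q\ge2$, $\kappa>0$ and $\tau\in\mathbb R^q$. At every $z$ with $\|z\|\le(5\kappa)^{-1/2}$, the matrix $\nabla^2_{zz}L_\kappa(z,\tau)$ has at least $\lfloor q/2\rfloor$ negative eigenvalues. Hence $L_\kappa(\cdot,\tau)$ has no local minimizer within this distance of the solution.*

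*Proof.* With $p_k(z):=z_kz_{k'}$,

$$
\nabla^2_{zz}L_\kappa(z,\tau)=\mathcal H(\tau+\kappa p(z))+\kappa\sum_k\nabla p_k(z)\nabla p_k(z)^\top .
$$

The last term has norm at most $\kappa\|z\|^2\le1/5$, and Example 5.1 applies to the first. ∎

## 7 Conclusion

The free multipliers of biactive switching constraints cannot always restore the classical second-order condition. Under MPSC-LICQ, exactly $q+1$ multipliers are needed in the worst case. One multiplier nevertheless works on each of an absolutely bounded number of groups of pairs, however ill-conditioned the problem is. Under MPSC-SOSC, the worst-case number of unavoidable negative eigenvalues therefore lies between $\lfloor q/2\rfloor$ and $(1-1/r)q$.

Two quantities remain undetermined. The constant $r$ given by the proof is very large, and we know only that its best value is at least $2$. We also do not know whether $\lfloor q/2\rfloor$ is the exact worst-case number of negative eigenvalues for $q=5$ or for $q\ge7$.
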